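# The price of a small domain discriminator

Claude

*Autonomous unpublished manuscript*

**Abstract** The standard guarantee in domain adaptation bounds target error by source error, the error of the best joint hypothesis, and the $\mathcal H\Delta\mathcal H$-divergence. In practice the divergence is measured by a domain discriminator from some other, usually much smaller, class. We ask how much this substitution can lose, and whether a well-chosen small class avoids the loss.

We answer both questions for $K$-class linear classifiers on $n$ features with inverse-polynomial margin. The *price* of a discriminator class is the factor by which its divergence must be multiplied for the guarantee to remain true. For networks with $r\le K\le n$ first-layer units, of any depth, the price is $\exp\tilde\Theta(\min\{\sqrt K,K/r\})$. Over all classes of VC dimension $v$, where $n\le v\le nK$, the smallest price is $\exp\tilde\Theta(\sqrt{nK/v})$, provided $n\ge(nK/v)^5$. As soon as $n$ exceeds a power of $\log K$, a price polynomial in $K$ requires essentially the full VC dimension of $\mathcal H\Delta\mathcal H$. In our lower bounds the domains share a nearly perfect classifier and their measured divergence is exponentially small, yet every learner has target error at least $0.9$.

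**Keywords** Domain adaptation · Learning theory · $\mathcal H$-divergence · VC dimension · Multiclass classification

## 1 Introduction

Suppose that a classifier sorts one retailer's products into thousands of categories, and we would like to run it on another retailer's unlabeled catalog. A common check is to train a discriminator to guess which catalog a product came from. If it does little better than chance, we conclude that the classifier will transfer.

The justification is a theorem of Ben-David et al. (2010). If some hypothesis in $\mathcal H$ is accurate on both domains, then source accuracy implies target accuracy whenever no *disagreement region* of two hypotheses distinguishes the domains. These regions form the class $\mathcal H\Delta\mathcal H$. Searching it is difficult, and the experiments of that paper substitute linear discriminators, with the warning that this bounds the divergence from the wrong side. Later methods substitute kernel tests or small neural networks. The discriminator is often far smaller than the classifier it vouches for.

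We study two questions about this practice. First, how much can be lost by using a small network as the discriminator? Second, is there any small class, however unusual, that loses little? Such a class would also reduce the amount of unlabeled data needed.

Our hypotheses are linear classifiers with $K$ classes and $n$ features, such as the last layer of a neural network. They have about $nK$ parameters. We call $W(\mathcal G)$, the smallest coefficient on the $\mathcal G$-divergence that keeps the bound valid, the price of the discriminator class $\mathcal G$. For networks with $r\le K\le n$ units in the first layer we prove

$$\log W=\tilde\Theta\big(\min\{\sqrt K,\;K/r\}\big).$$

Our main result answers the second question. For $n\le v\le nK$ and $n\ge (nK/v)^5$,

$$\inf_{\mathrm{VC}(\mathcal G)\le v}\ \log W(\mathcal G)=\tilde\Theta\Big(\sqrt{nK/v}\Big).$$

The tilde hides logarithms of $K$, of the inverse margin and of the inverse accuracy. Corollary 1 gives the exact statements. Thus shrinking the discriminator by a factor $s$ costs a factor exponential in about $\sqrt s$. The lower bounds do not depend on the linear form of the guarantee, since they exhibit domains on which adaptation is impossible.

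Section 2 reviews earlier work, and Sect. 3 defines the price. Section 4 proves the upper bounds and Sect. 5 the lower bounds. Section 6 draws the consequences for the size of a discriminator. Section 7 treats finite samples and several sources, and Sect. 8 lists open problems.

## 2 Related work

Kifer et al. (2004) introduced divergences induced by a class of sets. Ben-David et al. (2010) built their adaptation bounds on them, and Mansour et al. (2009) treated general losses. Ganin and Lempitsky (2015) justify adversarial training by assuming that the discriminators include $\mathcal H\Delta\mathcal H$. We quantify what happens without that assumption. Zhao et al. (2019) show that aligning two domains can fail because the joint error becomes large. In our examples the joint error is negligible.

Kuroki et al. (2019), Zhang et al. (2019) and Long et al. (2018) let the discriminator depend on a trained classifier. Tests in the model of Klivans et al. (2024, 2026) may likewise use source labels. Our lower bounds concern classes fixed in advance, as in the original theory. Section 6 shows that this distinction matters.

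Arora et al. (2017) fool discriminators of bounded capacity by subsampling. Such arguments give a divergence that is polynomially small, whereas ours is exponentially small. For halfspaces, our question concerns the stability of the Cramér–Wold theorem. Zaitsev (1994) showed that closeness of all one-dimensional projections does not imply closeness of multivariate distribution functions. Bobkov and Götze (2024) prove stability in transport distance, with an exponent that decays with the dimension. Our upper bound for halfspaces has no dependence on the dimension. It uses a Fourier representation in the style of Barron (1993).

Several of our tools come from Boolean complexity. Approximating AND by Chebyshev polynomials is due to Nisan and Szegedy (1994), and Lemma 4 is a variant of the dual polynomial of Špalek (2008). The exponent $K/r$ appears in the trade-off between degree and weight for Boolean functions, where a test reads $r$ *coordinates* (Servedio et al. 2012; Bogdanov and Williamson 2017; Huang and Viola 2022). We borrow the blocking argument from that work. Theorem 3 extends the lower bound to $r$ arbitrary linear measurements. Sketching lower bounds for the maximum norm (Bar-Yossef et al. 2004) address the regime of constant advantage.

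Finally, hiding matched moments in random directions is standard in statistical query lower bounds (Diakonikolas et al. 2017). Our difficulty is that a class of VC dimension close to $nK$ can locate many of the hidden directions exactly. Lemma 8 handles this, and it is the main new step.

## 3 A model of certification by discriminators

Let $n,K\ge2$, and let $\mathcal X$ be the unit ball of $\mathbb R^n$. A *domain* is a distribution $\mathcal D$ on $\mathcal X$ with a possibly randomized labeling rule $f$ taking values in $\{1,\dots,K\}$. The subscripts $S$ and $T$ denote source and target. Logarithms are natural, sets are Borel, and $c,C$ are positive absolute constants that may change between occurrences.

A *hypothesis* is a tuple $u=(u_1,\dots,u_K)$ of affine functions $\mathcal X\to[0,1]$. Its prediction $h_u(x)$ is the least index with the largest score. Its target error is $\epsilon_T(u)=\Pr_T[h_u(x)\ne y]$. For $\gamma\in(0,1]$, the source margin error and the joint error are

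$$\epsilon_S^\gamma(u)=\Pr\nolimits_S\Big[u_y(x)-\max_{l\ne y}u_l(x)<\gamma\Big],\qquad \lambda_\gamma=\inf_{u^*}\big[\epsilon_S^\gamma(u^*)+\epsilon_T(u^*)\big].$$

**Definition 1** (Kifer et al. 2004) For a class $\mathcal G$ of subsets of $\mathcal X$,
$$d_{\mathcal G}(\mathcal D_S,\mathcal D_T)=2\sup_{g\in\mathcal G}|\mathcal D_S(g)-\mathcal D_T(g)|.$$

**Definition 2** Fix $\gamma$ and $\delta\in(0,1/2]$. The *price* $W(\mathcal G)$ is the infimum of the numbers $W\ge0$ such that, for all pairs of domains and all hypotheses $u$,

$$\epsilon_T(u)\le\epsilon_S^\gamma(u)+\lambda_\gamma+\delta+W\,d_{\mathcal G}(\mathcal D_S,\mathcal D_T).\tag{1}$$

The argument of Ben-David et al. (2010) gives price at most $1/2$ for the class $\mathcal H\Delta\mathcal H$ of sets $\{h_u\ne h_{u'}\}$. That class has VC dimension $O(nK\log K)$. Every class has price at least $1/4$, as one sees from domains concentrated at antipodal points with different labels.

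Two families will represent networks. Let $\mathcal P_r$ contain the intersections of at most $r$ open or closed halfspaces. Let $\mathcal F_r$ contain all sets whose membership is determined by $r$ linear functions of $x$. A network with $r$ first-layer units defines a set in $\mathcal F_r$, whatever its depth, activations and weights. One hidden layer of $r$ threshold units already represents $\mathcal P_r$. We prove upper bounds for $\mathcal P_r$ and lower bounds for $\mathcal F_r$.

Throughout, $\Lambda=\log(4K/\delta)$, $L=\log(10/\gamma)$ and $\eta=\delta/(2K)$.

## 4 Bounding the target error with small discriminators

Given $u,u^*$ and a class $i$, let $U_i^-$ be the set where both hypotheses prefer $i$ to every other class by at least $\gamma$. Let $U_i^+=\{h_u=h_{u^*}=i\}$. It suffices to control a function lying between these two sets.

**Lemma 1** *Suppose that for all $u,u^*,i$ there is a function $\phi$ such that $1_{U_i^-}-\eta\le\phi\le1_{U_i^+}+\eta$, and $|\mathrm E_S\phi-\mathrm E_T\phi|\le w\,d_{\mathcal G}$ for all pairs of domains. Then $W(\mathcal G)\le Kw$.*

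*Proof* Summing over $i$,

$$\mathcal D_T(h_u=h_{u^*})\ge\sum_i\mathcal D_S(U_i^-)-\delta-Kw\,d_{\mathcal G}\ge1-\epsilon_S^\gamma(u)-\epsilon_S^\gamma(u^*)-\delta-Kw\,d_{\mathcal G}.$$

Now use $\epsilon_T(u)\le\epsilon_T(u^*)+\mathcal D_T(h_u\ne h_{u^*})$ and take the infimum over $u^*$. □

For example, $\phi=1_{U_i^+}$ gives $W(\mathcal P_{2K-2})\le K/2$.

### 4.1 Halfspaces and polytopes

Let $\mathrm{Ch}_\ell$ be the Chebyshev polynomial of degree $\ell$. By its recurrence, the absolute values of its coefficients sum to at most $3^\ell$.

**Lemma 2** *For an integer $m\ge1$, put $\ell=\lceil\Lambda\sqrt m\rceil$ and*
$$q(t)=\mathrm{Ch}_\ell\big(1+2(1-t)/m\big)\big/\mathrm{Ch}_\ell(1+2/m).$$
*Then $q(0)=1$, $0\le q\le1$ on $[0,1]$, and $|q|\le\eta$ on $[1,m]$.*

*Proof* The polynomial $\mathrm{Ch}_\ell$ is bounded by $1$ on $[-1,1]$ and increases from $1$ on $[1,\infty)$. The denominator is at least $\frac12(1+2/\sqrt m)^\ell\ge\frac12e^{\ell/\sqrt m}\ge1/\eta$. □

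**Theorem 1**

*(a) Halfspaces satisfy $\log W(\mathcal P_1)\le C\Lambda\sqrt K\log L$.*

*(b) If $r\ge8\Lambda\sqrt K$, then $\log W(\mathcal P_r)\le C(\Lambda+\Lambda^2K/r)$. This remains true when the halfspaces are restricted to a certain fixed family of at most $(9/\gamma)^{n+1}$ closed halfspaces.*

*Proof* See Appendix. □

### 4.2 Reducing the VC dimension

Polytopes are not the best use of a given VC dimension. We can do better by cutting each of them into random pieces. Call two points equivalent for a class $\mathcal G_0$ if they belong to the same members, and call the equivalence classes *atoms*.

**Lemma 3** *Let $\mathcal G_0$ be a finite class with at most $N_0$ atoms. Let $t\ge3$ and $Q$ be positive integers with $Q^{t/2-1}>|\mathcal G_0|\,N_0^{t2^{-t}}$. Then some class $\mathcal G$ of VC dimension less than $t$ satisfies $d_{\mathcal G_0}\le Q\,d_{\mathcal G}$ for all pairs of distributions.*

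*Proof* See Appendix. □

**Theorem 2** *For each integer $v$ with $n\le v\le nK$, some class $\mathcal G$ of VC dimension at most $v$ has*
$$\log W(\mathcal G)\le C\Lambda L\sqrt{nK/v}.$$

*Proof* Let $\mathcal G_0$ be the finite class of Theorem 1(b) with $r=\lceil8\Lambda\sqrt{Kv/n}\rceil$. Then $\log W(\mathcal G_0)\le C\Lambda\sqrt{nK/v}$.

Put $N=e^{(n+1)L}$. We have $|\mathcal G_0|\le N^r$, and the halfspaces cut $\mathcal X$ into at most $N^{n+1}$ atoms by Sauer's lemma. Take $t=v+1$, so that $(n+1)t2^{-t}\le2$. Lemma 3 then applies whenever $Q^{(v-1)/2}>N^{r+2}$. We may therefore choose $\log Q\le1+CrnL/v$. Finally, $W(\mathcal G)\le QW(\mathcal G_0)$. □

## 5 Domains that small discriminators cannot tell apart

We now show that the exponents in Sect. 4 are correct. Put $\gamma_0=1/(10K^4\sqrt n)$ and $k=\lfloor K/3\rfloor$.

**Definition 3** For $K\ge60$, distributions $\mathcal D_S,\mathcal D_T$ form a *hard pair* if there are a source labeling $f_S$ and hypotheses $u^{(1)},\dots,u^{(k)}$ with two properties:

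- Each hypothesis has $\epsilon_S^{\gamma_0}(u^{(l)})\le K^{-2}$.
- With probability at least $0.98$ under $\mathcal D_T$, the $k$ hypotheses predict $k$ different classes.

Each choice $f_T=h_{u^{(l)}}$ gives $\lambda_{\gamma_0}\le K^{-2}$. A learner that knows $\mathcal D_S$, $f_S$ and $\mathcal D_T$ exactly has no information about $l$. For some $l$, its expected target error is therefore at least $0.98(1-1/k)>0.9$. Taking $u=u^{(1)}$ and $f_T=h_{u^{(2)}}$ in (1) also gives

$$W(\mathcal G)\ge\frac1{3\,d_{\mathcal G}(\mathcal D_S,\mathcal D_T)}\qquad\text{for all }\gamma\le\gamma_0.\tag{2}$$

### 5.1 The construction

An input will be Gaussian noise plus a few large spikes. Source inputs always have a spike, and the largest one determines the label. Target inputs usually have none, and their label is a class that the source does not reveal.

Fix an integer $D\ge1$, and put $M=700D^2$ and $a=12\sqrt{\log K}$. We assume

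$$K\ge60,\qquad M\le k,\qquad n\ge4a^2M.\tag{3}$$

**Lemma 4** *There are distributions $\pi_S$ on $\{1,\dots,M\}$ and $\pi_T$ on $\{0,\dots,M\}$ with the same first $D$ moments and with $\pi_T(0)\ge0.99$.*

*Proof* See Appendix. □

Call an $n\times k$ matrix $A$ *incoherent* if its columns satisfy $|\langle A_i,A_l\rangle-1_{i=l}|\le1/(10M)$ for all $i,l$. If $\xi\in[-1,1]^k$ has at most $j\le M$ nonzero entries, incoherence gives

$$\|A\xi\|^2\le1.1j,\qquad|\langle A_i,A\xi\rangle-\xi_i|\le0.1.\tag{4}$$

Let $\kappa$ be either $0$ or $a^2/n$. Draw $t$ from $\pi_S$ or $\pi_T$, according to the domain. Draw $\xi$ uniformly from the vectors in $\{-1,0,1\}^k$ with $t$ nonzero entries. With $Z$ a standard Gaussian vector, set

$$\tilde x=\sqrt{1-\kappa t}\,Z+aA\xi.$$

Write $\nu_S,\nu_T$ for the two laws of $\tilde x$. The input is $x=\tilde x/(4\sqrt n)$ if this lies in $\mathcal X$, and $x=0$ otherwise. By (3) and (4), the second case requires $\|Z\|>3\sqrt n$, so it has probability at most $e^{-2n}$. This defines $\mathcal D_S$ and $\mathcal D_T$.

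**Lemma 5** *If $A$ is incoherent, then $\mathcal D_S,\mathcal D_T$ form a hard pair.*

*Proof* See Appendix. □

Write $[w]$ for the point mass at $w$. Let $\mathcal N_\sigma$ be the centered Gaussian with covariance $\sigma I$, with $\mathcal N_0=[0]$. Put $\tau_b=\frac12([ab]+[-ab])$. Products of measures denote convolutions.

**Lemma 6** *We have $\nu_S-\nu_T=\sum_{j=D+1}^Mc_j\mu_j$, where $|c_j|\le(M/k)^j$ and*

$$\mu_j=\mathcal N_{1-\kappa j}\sum_{|J|=j}\ \prod_{i\in J}(\tau_{A_i}-\mathcal N_\kappa).$$

*Proof* Given that the support of $\xi$ is $I$, the law of $\tilde x$ is

$$\mathcal N_{1-\kappa|I|}\prod_{i\in I}\tau_{A_i}=\sum_{J\subseteq I}\mathcal N_{1-\kappa|J|}\prod_{i\in J}(\tau_{A_i}-\mathcal N_\kappa).$$

Given $t$, a fixed set of size $j$ lies in $I$ with probability $\binom tj/\binom kj\in[0,(M/k)^j]$. This is a polynomial of degree $j$ in $t$, so the terms with $j\le D$ cancel. □

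### 5.2 Discriminators of bounded width

Write $(\phi\star\mu)(x)=\int\phi(x+w)\,\mu(dw)$. Taylor's formula gives, for smooth $\phi$,

$$\phi\star\tau_{b+y}=\phi\star\tau_b+a(\partial_y\phi)\star\mathsf O_b+a^2(\partial_y^2\phi)\star\mathsf R_{b,y},\tag{5}$$

where

$$\mathsf O_b=\tfrac12([ab]-[-ab]),\qquad \mathsf R_{b,y}=\tfrac12\sum_\pm\int_0^1(1-t)\,[\pm a(b+ty)]\,dt.$$

The measure $\mathsf R_{b,y}$ is positive and has mass $1/2$.

We need to sum many Gaussian derivatives. For vectors $y_1,\dots,y_k$, let $\Gamma=\sum_iy_iy_i^\top$ and

$$s_J=\sqrt{(2|J|)!}\ \Big\|\mathrm{Sym}\bigotimes_{i\in J}y_i\Big\|^2,\qquad s_\emptyset=1.$$

Here Sym is the orthogonal projection onto symmetric tensors.

**Lemma 7**

*(a) Let $J',J$ be disjoint, and let $p=|J'|+2|J|$. The density of $\prod_{i\in J'}\partial_{y_i}\prod_{i\in J}\partial_{y_i}^2\,\mathcal N_\sigma$ with respect to $\mathcal N_\sigma$ has $L^2(\mathcal N_\sigma)$ norm at most*
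$$\sigma^{-p/2}\,p^{|J'|/2}\,s_J\prod_{i\in J'}\|y_i\|.$$

*(b) If $z>0$ and $z\|\Gamma\|_{\rm op}\le1/2$, then $\sum_{|J|=m}s_J\le(2/z)^me^{2z\operatorname{tr}\Gamma}$.*

*Proof* See Appendix. □

The bound in (b) depends on the total energy of the vectors and not on their number.

**Theorem 3** *Let $n\ge K$, and let $r,D\ge1$ be integers with $D(D+r)\log K\le cK$. Then there is a hard pair with $d_{\mathcal F_r}(\mathcal D_S,\mathcal D_T)\le2^{-D}$.*

*Proof* For small $c$ the hypotheses imply (3). Take $\kappa=0$ and orthonormal columns $A_i$. Let $\Pi$ be an orthogonal projection of rank at most $r$, and put $y_i=\Pi A_i$. Then $\|\Gamma\|_{\rm op}\le1$ and $\operatorname{tr}\Gamma\le r$.

The image $\Pi\mu_j$ is the standard Gaussian on the range of $\Pi$, convolved with $\sum_{|J|=j}\prod_{i\in J}(\tau_{y_i}-[0])$. Apply (5) with $b=0$, and then Lemma 7 with $z=D/(2(D+r))$. For $j>D$, the total variation norm satisfies

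$$\|\Pi\mu_j\|\le(a^2/2)^j\sum_{|J|=j}s_J\le(a^2/z)^je^{2zr}\le\big(2ea^2(D+r)/D\big)^j.$$

Hence $|c_j|\,\|\Pi\mu_j\|\le(1400\,ea^2D(D+r)/k)^j\le4^{-j}$. Lemma 6 gives $d_{\mathcal F_r}\le\sum_{j>D}4^{-j}+4e^{-2n}\le2^{-D}$. □

With $r=1$ and $D$ of order $\sqrt{K/\log K}$, a single pair defeats several popular divergences at once. Its two characteristic functions differ by at most $2^{-D}$ everywhere. By Bochner's theorem, its maximum mean discrepancy is at most $2^{-D}$ for every continuous normalized shift-invariant kernel. Its max-sliced 1-Wasserstein distance obeys the same bound.

### 5.3 Arbitrary discriminators

A general discriminator may depend on every direction. We therefore choose $A$ at random. To survive a union bound over the class, we need a failure probability nearly as small as $e^{-nK}$.

The idea is to write $A=B+Y$, where the discriminator is nearly blind to $B$ and $Y$ has small Frobenius norm. Gaussian isoperimetry provides such a decomposition with the required probability. The matrix $Y$ then plays the role that $\Pi A$ played above.

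**Lemma 8** *There is an absolute constant $C_0\ge1$ with the following property. Assume (3), and let*
$$\kappa=a^2/n,\qquad n\ge C_0M^2\log K,\qquad\rho\ge\max\{1,\ akM^{3/2}/\sqrt n\}.$$
*Call a matrix regular if it is incoherent and has operator norm at most $3\sqrt\rho$. Let $A$ have independent $N(0,1/n)$ entries. Then $A$ is regular with probability at least $0.9$. Moreover, for every measurable $g:\mathbb R^n\to[0,1]$ and every $1\le j\le M$,*

$$\Pr\Big[A\text{ is regular and }\Big|\int g\,d\mu_j\Big|>(C_0a^2\rho)^j\Big]\le e^{-\rho jn/2}.$$

*Proof* See Appendix. □

We can now prove the main lower bound.

**Theorem 4** *Let $\mathcal G$ be any class of VC dimension at most $v$, where $v\ge n$. Let $D\ge1$ be an integer with*

$$D^2\log^2K\le c\,nK/v\qquad\text{and}\qquad D^{10}\log^3K\le c\,n.$$

*Then there is a hard pair with $d_{\mathcal G}(\mathcal D_S,\mathcal D_T)\le2^{-D}$. In particular, $W(\mathcal G)\ge2^D/3$ for $\gamma\le\gamma_0$.*

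*Proof* Take $\kappa=a^2/n$ and $\rho=k/(8C_0a^2M)$. For small $c$, the hypotheses imply those of Lemma 8. They also give $\rho\ge12a^2v/n$ and $n\ge a^4M^2$. Pull $\mathcal G$ back to $\mathbb R^n$ along the map $\tilde x\mapsto x$. This map does not depend on $A$, and pulling back does not increase the VC dimension.

Haussler (1995) proved that, under any probability measure, a class of VC dimension at most $v$ has an $L^1$ cover of radius $\varepsilon$ and size at most $e(v+1)(2e/\varepsilon)^v$. For each $j\le M$, take such a cover $\mathcal G_j$ under $\mathcal N_1$, with $\varepsilon=e^{-4a^2j}$. Then $|\mathcal G_j|\le e^{5a^2jv}$. Since

$$\sum_{j\ge1}e^{5a^2jv-\rho jn/2}\le\sum_{j\ge1}e^{-a^2jv}<0.1,$$

Lemma 8 gives a regular $A$ with $|\mu_j(g)|\le(C_0a^2\rho)^j$ for all $j\le M$ and all $g\in\mathcal G_j$.

Next we pass from the covers to $\mathcal G$. Expanding the products shows that $\mu_j$ is a signed combination of Gaussians, with total weight at most $(2k)^j\le K^j$. Each has a mean $w$ with $\|w\|^2\le1.1a^2j$ and a covariance $\sigma I$ with $1-\kappa j\le\sigma\le1$. The squared $L^2(\mathcal N_1)$ norm of its density with respect to $\mathcal N_1$ is

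$$(\sigma(2-\sigma))^{-n/2}\,e^{\|w\|^2/(2-\sigma)}\le e^{n\kappa^2j^2+1.1a^2j}\le e^{2a^2j}.$$

By Cauchy–Schwarz, a set of $\mathcal N_1$-measure at most $e^{-4a^2j}$ has $|\mu_j|$-measure at most $K^je^{-a^2j}\le1$. Consequently

$$\sup_{g\in\mathcal G}|\mu_j(g)|\le(C_0a^2\rho)^j+1\le(2C_0a^2\rho)^j=\big(k/(4M)\big)^j.$$

Lemma 6 gives $d_{\mathcal G}\le2\sum_{j>D}4^{-j}\le2^{-D}$. Lemma 5 and (2) complete the proof. □

## 6 Optimal discriminator size

**Corollary 1** *Let $\gamma\le\gamma_0$.*

*(a) If $n\le v\le nK$ and $n\ge(nK/v)^5$, then*

$$\frac{c}{\log K}\sqrt{\frac{nK}v}-C\ \le\ \inf_{\mathrm{VC}(\mathcal G)\le v}\log W(\mathcal G)\ \le\ C\Lambda L\sqrt{\frac{nK}v}.$$

*(b) If $r\le K\le n$ and $\mathcal P_r\subseteq\mathcal G\subseteq\mathcal F_r$, then*

$$\frac c{\log K}\min\Big\{\sqrt K,\frac Kr\Big\}-C\ \le\ \log W(\mathcal G)\ \le\ C\Lambda^2(\log L)\min\Big\{\sqrt K,\frac Kr\Big\}.$$

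*Proof* For the lower bounds, take the largest admissible $D$ in Theorem 4 or Theorem 3, and use (2). If no $D$ is admissible, use $W\ge1/4$. The upper bound in (a) is Theorem 2. For (b), use Theorem 1(a) when $r<8\Lambda\sqrt K$ and Theorem 1(b) otherwise. □

Part (b) shows two transitions, up to logarithmic factors. Below width $\sqrt K$, a deep network has the same exponent as a single halfspace. Between $\sqrt K$ and $K$ the exponent falls like $K/r$, and the price becomes polynomial only near width $K$. Depth does not change the exponent at any width.

The threshold in part (a) holds under a much weaker condition on $n$. Let $b\ge1$ and $n\ge Cb^{10}\log^{13}K$. Theorem 4 with $D=\lceil(b+2)\log_2K\rceil$ shows that

$$W(\mathcal G)\le K^b\quad\Longrightarrow\quad\max\{\mathrm{VC}(\mathcal G),n\}\ge\frac{c\,nK}{b^2\log^4K}.\tag{6}$$

This includes problems with many more classes than features.

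A discriminator that depends on the trained hypothesis $u$ escapes these bounds. Let $\mathcal G^u$ contain the intersections of a set $\{h_u=i\}$ with a halfspace. Its VC dimension is $O(n+\log K)$. The region $\{h_u\ne h_{u^*}\}$ is the union of the $K(K-1)$ sets on which $h_u=i$ and $u^*$ prefers $l$ to $i$. Each point lies in at most $K-1$ of them, so

$$\epsilon_T(u)\le(K-1)\big(\epsilon_S^\gamma(u)+\lambda_\gamma\big)+\tfrac12K^2d_{\mathcal G^u}.$$

On a hard pair, this forces $d_{\mathcal G^u}\ge K^{-2}$ for $u=u^{(1)}$. Showing the discriminator the classifier's predictions, as Long et al. (2018) do, can therefore be exponentially more effective than using any fixed class of the same size.

## 7 Finite samples and multiple sources

Consider sources $1,\dots,N$, one of which may be the target, with fixed convex weights $\alpha_j$. We draw $m_j$ labeled points from source $j$, and $m'$ unlabeled points from each source and from the target.

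Let $\hat d_{\mathcal G}$ be the divergence between the $\alpha$-mixture of the empirical source distributions and the empirical target distribution. Let $\lambda_{\gamma,\alpha}$ be the joint error when the source is the $\alpha$-mixture.

**Theorem 5** *Let $\mathcal G$ have VC dimension $v\ge1$ and satisfy the usual measurability conditions. With probability at least $1-\beta$, every $u$ satisfies*

$$\begin{aligned}\epsilon_T(u)\le{}&\sum_j\alpha_j\hat\epsilon_j^\gamma(u)+\lambda_{\gamma,\alpha}+\delta+C\sqrt{\Big(nK\log K+\log\frac3\beta\Big)\sum_j\frac{\alpha_j^2}{m_j}}\\&+W(\mathcal G)\bigg(\hat d_{\mathcal G}+C\sqrt{\frac{v+\log(3/\beta)}{m'}}\bigg).\end{aligned}$$

*Proof* The mixture is a domain, so (1) applies to it. For independent points $z_i$, weights $w_i$, and a class of VC dimension $V$, the standard chaining and bounded-differences inequalities give

$$\sup_g\Big|\sum_iw_i\big(g(z_i)-\mathrm Eg(z_i)\big)\Big|\le C\|w\|_2\sqrt{V+\log(3/\beta)}$$

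with probability at least $1-\beta/3$ (see Boucheron et al. 2013). Apply this to the margin-error sets, whose VC dimension is $O(nK\log K)$. Then apply it to $\mathcal G$ on the unlabeled source data and on the unlabeled target data. □

The last term is small only when $m'$ exceeds $vW(\mathcal G)^2$. By (6) with $b=1$, this quantity is at least $cnK/\log^4K$ for every class with $v\ge n$. So no choice of discriminator reduces the unlabeled sample requirement of this bound by more than logarithmic factors.

## 8 Conclusion

For multiclass linear classifiers, the $\mathcal H\Delta\mathcal H$-divergence cannot be replaced by the divergence of a substantially smaller fixed class without a superpolynomial loss. We determined the exponent of this loss, up to logarithmic factors, for networks of a given width and for arbitrary classes of a given VC dimension.

Two problems remain open. First, the bounds for arbitrary classes match only when $n\ge(nK/v)^5$. For smaller $n$, Theorem 4 gives an exponent of order $n^{1/10}$ up to logarithms, and we do not know the correct one. Second, our results are worst-case. It would be useful to find conditions on the source, checkable from data, under which a small discriminator can be trusted.

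## Appendix: Proofs

**Proof of Theorem 1** Fix $u,u^*,i$. Let $y_1,\dots,y_{2K-2}$ be the affine functions $u_i-u_l$ and $u_i^*-u_l^*$ for $l\ne i$. They take values in $[-1,1]$. On $U_i^-$ all of them are at least $\gamma$. Outside $U_i^+$ at least one is nonpositive.

(a) Let $\zeta$ be the convolution of $1_{[-2-\gamma,0]}$ with the uniform density on $[0,\gamma]$. It takes values in $[0,1]$, equals $1$ on $[-2,0]$, and vanishes on $[\gamma,\infty)$. Also
$$|\hat\zeta(\omega)|\le\min\{3,2/|\omega|\}\cdot\min\{1,2/(\gamma|\omega|)\},$$
so $\zeta$ is the Fourier transform of a measure of total variation at most $CL$.

Take $m=2K-2$ in Lemma 2, and let $\Phi(y)=q\big(\sum_l\zeta(y_l)\big)$. Total variation is submultiplicative under convolution, and the argument of $\mathrm{Ch}_\ell$ divides the sum by $m$. Hence
$$\Phi(y)=\int e^{\mathrm i\langle\omega,y\rangle}\mu(d\omega)\qquad\text{with}\qquad\|\mu\|\le(CL)^\ell.$$

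Let $R$ have a fixed smooth density supported in $[1,2]$, and put $\phi(x)=\mathrm E_R\Phi(Ry(x))$. By Lemma 2, $\phi$ satisfies the pointwise inequalities of Lemma 1. Moreover,
$$\phi(x)=\int\chi(\langle\omega,y(x)\rangle)\,\mu(d\omega),\qquad\chi(z)=\mathrm Ee^{\mathrm iRz}.$$
The function $\chi$ is Schwartz, and $\chi(z)=\int\chi'(s)1_{z\ge s}\,ds$. Each $\langle\omega,y(x)\rangle$ is affine in $x$. Therefore
$$|\mathrm E_S\phi-\mathrm E_T\phi|\le\tfrac12\|\chi'\|_1\,(CL)^\ell\,d_{\mathcal P_1},$$
and Lemma 1 proves (a).

(b) The affine functions bounded by $1$ on $\mathcal X$ have a $\gamma/4$-net in supremum norm of size at most $(9/\gamma)^{n+1}$. For each $y_l$, choose a net point $\tilde y_l$ within $\gamma/4$ of it. The intersection of the halfspaces $\{\tilde y_l\ge\gamma/2\}$ contains $U_i^-$ and is contained in $U_i^+$.

Let $m=\lceil(8\Lambda K/r)^2\rceil\le K$. Divide the halfspaces into $m$ blocks of size at most $3K/m$. Let $g_1,\dots,g_m$ be the indicators of the intersections of the blocks. Then $\phi=q(m-\sum_sg_s)$ satisfies the pointwise inequalities of Lemma 1.

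The argument of $\mathrm{Ch}_\ell$ is $-1+2/m+(2/m)\sum_sg_s$, whose coefficients have absolute sum at most $3$. So $\phi$ is a combination, of total weight at most $9^\ell$, of products of at most $\ell$ of the $g_s$. Each product involves at most $3K\ell/m\le6\Lambda K/\sqrt m\le r$ halfspaces. Lemma 1 gives a price of at most $K9^\ell/2$, and $\ell\le2\Lambda(8\Lambda K/r+1)$. □

**Proof of Lemma 3** For each $g\in\mathcal G_0$, color the atoms uniformly at random with $Q$ colors. All choices, over sets and atoms, are independent. Let $\mathcal G$ contain, for each $g$ and each color, the part of $g$ with that color. Since $g$ is a disjoint union of $Q$ members of $\mathcal G$, we have $d_{\mathcal G_0}\le Qd_{\mathcal G}$.

If $t$ points are shattered, they lie in distinct atoms, and $2^t$ distinct pairs (set, color) witness the shattering. Fix the atoms and the witnesses. The required memberships prescribe $t2^{t-1}$ colors. These prescriptions either contradict one another or concern independent choices. Thus some $t$ points are shattered with probability at most

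$$N_0^t\,(Q|\mathcal G_0|)^{2^t}\,Q^{-t2^{t-1}}<1.\qquad\square$$

**Proof of Lemma 4** On the $D+2$ nodes $0$, $1$ and $700j^2$ for $1\le j\le D$, define $\psi(t)=\prod_{t'\ne t}(t-t')^{-1}$. By Lagrange interpolation, $\sum_t\psi(t)P(t)=0$ for every polynomial $P$ of degree at most $D$. The values $\psi(0)$ and $\psi(1)$ have opposite signs. Also

$$\frac{|\psi(700j^2)|}{|\psi(0)|}=\frac2{700j^2-1}\cdot\frac{(D!)^2}{(D-j)!\,(D+j)!}\le\frac2{699j^2},$$

and these ratios sum to less than $0.01$. Let $\pi_T$ be proportional to $|\psi|$ on the nodes where $\psi$ has the sign of $\psi(0)$. Let $\pi_S$ be proportional to $|\psi|$ on the other nodes. The two normalizing constants are equal, so the moments agree. □

**Proof of Lemma 5** We first define raw scores. Give the first $2k$ classes the scores $\pm\langle A_i,\tilde x\rangle$. In hypothesis $l$, give class $2k+l$ the score $a/2$ and the remaining classes the score $0$. Substitute $\tilde x=4\sqrt n\,x$ and apply $s\mapsto\frac12+s/(10\sqrt n)$. This gives hypotheses $u^{(l)}$ with values in $[0,1]$. Let $f_S$ choose the best of the first $2k$ classes.

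Consider three bad events:

- The input is replaced by $0$. This has probability at most $e^{-2n}$.
- Some $|\langle A_i,Z\rangle|$ exceeds $a/4$. This has probability at most $2ke^{-a^2/36}\le K^{-3}$.
- Two of the first $2k$ raw scores are within $K^{-4}$. Given $\xi$, each difference is Gaussian with variance at least $1$. So this has probability at most $2k^2K^{-4}\le\frac29K^{-2}$.

Their total probability is at most $K^{-2}$. Suppose that none occurs.

If $t\ge1$, then (4) shows that the largest raw score is at least $0.65a$. It exceeds every other raw score by at least $K^{-4}$. So every $u^{(l)}$ predicts $f_S(x)$ with margin $\gamma_0$. On the source we always have $t\ge1$.

If $t=0$, the first $2k$ raw scores are at most $a/4$, so $u^{(l)}$ predicts $2k+l$. On the target this case has probability at least $0.99-K^{-2}\ge0.98$. □

**Proof of Lemma 7** (a) By orthogonality of the Hermite polynomials, the density of $\partial_{w_1}\cdots\partial_{w_p}\mathcal N_\sigma$ has $L^2(\mathcal N_\sigma)$ norm
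$$\sigma^{-p/2}\sqrt{p!}\,\|\mathrm{Sym}(w_1\otimes\dots\otimes w_p)\|.$$
Let $\Theta_J=\mathrm{Sym}\bigotimes_{i\in J}y_i$. In our case the symmetric tensor is $\mathrm{Sym}\big(\bigotimes_{i\in J'}y_i\otimes\Theta_J\otimes\Theta_J\big)$. Its norm is at most $\|\Theta_J\|^2\prod_{i\in J'}\|y_i\|$. Finally, $p!\le p^{|J'|}(2|J|)!$.

(b) Since $\sqrt{(2m)!}\le2^mm!$,

$$\sum_{|J|=m}s_J\le2^m\sum_{i_1,\dots,i_m}\|\mathrm{Sym}(y_{i_1}\otimes\dots\otimes y_{i_m})\|^2=2^m\operatorname{tr}\big(\mathrm{Sym}\,\Gamma^{\otimes m}\big).$$

This trace is the sum of all monomials of degree $m$ in the eigenvalues $\lambda_s$ of $\Gamma$. Hence it is at most $z^{-m}\prod_s(1-z\lambda_s)^{-1}\le z^{-m}e^{2z\operatorname{tr}\Gamma}$. □

**Proof of Lemma 8** By Bernstein's inequality, incoherence fails with probability at most $2k^2e^{-cn/M^2}$. With probability at least $1-e^{-n/2}$ we have $\|A\|_{\rm op}\le2+\sqrt{k/n}$. This is at most $3\sqrt\rho$, because $\rho\ge\max\{1,k/n\}$. The first claim follows for large $C_0$.

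Fix $g$ and $j$, and put $p=a^2j$. We use two classical facts about Gaussian vectors.

- *The Maurey–Pisier inequality* (Pisier 1986). For smooth $F$, $p\ge2$ and $w\sim\mathcal N_\kappa$,
$$\|F(w)-\mathrm EF\|_p\le C\sqrt{p\kappa}\,\big\|\,\|\nabla F(w)\|\,\big\|_p.$$
- *Gaussian isoperimetry* (see Boucheron et al. 2013). If a set of matrices contains $A$ with probability at least $1/2$, then $A$ is at Frobenius distance at least $s$ from it with probability at most $e^{-ns^2/2}$.

*Step 1: a typical matrix is nearly invisible to $g$.* Let $B$ have the same law as $A$. For disjoint $J_0,J_1$ of total size at most $j$, define the random function

$$\Psi_{J_0,J_1}=g\star\mathcal N_{1/2-\kappa j}\star\prod_{i\in J_0}(\tau_{B_i}-\mathcal N_\kappa)\star\prod_{i\in J_1}\mathsf O_{B_i}.$$

For a random function $\phi$, write $|\phi|_p=\sup_x(\mathrm E|\phi(x)|^p)^{1/p}$. We claim that

$$|\Psi_{J_0,J_1}|_p\le\theta^{|J_0|+|J_1|},\qquad\text{where }\theta=Ca^2j/\sqrt n.\tag{7}$$

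Suppose that $\phi$ is bounded and independent of $B_i$. Let $\sigma=1/(4j)$ and $\tilde\phi=\phi\star\mathcal N_\sigma$. Then

$$\|\nabla\tilde\phi(x)\|=\sigma^{-1/2}\big\|\mathrm E_Z[Z\phi(x+\sqrt\sigma Z)]\big\|\le\sigma^{-1/2}\big(\mathrm E_Z|\phi(x+\sqrt\sigma Z)|^p\big)^{1/p}.$$

Both $\tilde\phi\star(\tau_{B_i}-\mathcal N_\kappa)(x)$ and $\tilde\phi\star\mathsf O_{B_i}(x)$ have the form $F(aB_i)-\mathrm E_{B_i}F(aB_i)$. Here $F(w)=\frac12(\tilde\phi(x+w)\pm\tilde\phi(x-w))$ and $aB_i\sim\mathcal N_\kappa$.

Apply the Maurey–Pisier inequality conditionally on $\phi$, and then average over $\phi$. Either operation multiplies $|\phi|_p$ by at most $C\sqrt{p\kappa/\sigma}$, which is $\theta$. Since $\kappa j\le1/4$, there are $j$ factors $\mathcal N_\sigma$ available. The remaining smoothing does not increase $|\cdot|_p$. Iterating from $|g|_p\le1$ proves (7).

Consider disjoint $J_0,J_1,J_2$ of total size $j$, and a sign vector $\xi$ with support $J_2$. There are at most $(4k)^j$ such choices. Call $B$ *good* if it is regular and, for every choice,

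$$\|\Psi_{J_0,J_1}(aB\xi+\cdot)\|_{L^p(\mathcal N_{1/2})}\le2\theta^{|J_0|+|J_1|}.\tag{8}$$

The vector $B\xi$ is independent of $\Psi_{J_0,J_1}$. By (7) and Markov's inequality, each instance of (8) fails with probability at most $2^{-p}$. So $B$ is good with probability at least $0.9-(4k)^j2^{-p}\ge1/2$.

*Step 2: almost every matrix is close to a good one.* By isoperimetry, except with probability $e^{-\rho jn/2}$, we can write $A=B+Y$ with $B$ good and $\|Y\|_F^2\le\rho j$. Suppose also that $A$ is regular. Then the columns $y_i$ of $Y$ and the matrix $\Gamma=YY^\top$ satisfy

$$\|y_i\|\le3,\qquad\|\Gamma\|_{\rm op}\le36\rho,\qquad\operatorname{tr}\Gamma\le\rho j.\tag{9}$$

The rest of the proof is deterministic.

*Step 3: expansion around the good matrix.* Apply (5) to each factor $\tau_{B_i+y_i}-\mathcal N_\kappa$ of $\mu_j$. This writes $\int g\,d\mu_j$ as a sum over disjoint sets $J_0,J_1,J_2$ with sizes $m_0+m_1+m_2=j$. The corresponding term is

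$$a^{m_1+2m_2}\int\Big[\prod_{i\in J_1}\partial_{y_i}\prod_{i\in J_2}\partial_{y_i}^2\,(\Psi\star\mathcal N_{1/2})\Big](w)\ \Big(\prod_{i\in J_2}\mathsf R_{B_i,y_i}\Big)(dw),\tag{10}$$

where $\Psi=\Psi_{J_0,J_1}$.

The measure in (10) has mass $2^{-m_2}$. It is supported on points $w=aB\xi+s$. Here $\xi$ is a sign vector with support $J_2$, and $s=aY\xi'$ for some $\xi'\in[-1,1]^k$ supported in $J_2$. Applying (4) to both $A$ and $B$ gives $\|s\|^2\le5a^2j=5p$.

The likelihood ratio of the translate of $\mathcal N_{1/2}$ by $s$ has $L^{p/(p-2)}(\mathcal N_{1/2})$ norm $e^{2\|s\|^2/(p-2)}\le e^{20}$. Hölder's inequality and (8) therefore give

$$\|\Psi(w+\cdot)\|_{L^2(\mathcal N_{1/2})}\le2e^{10}\,\theta^{m_0+m_1}.$$

Move the derivatives in (10) onto the Gaussian, and apply Cauchy–Schwarz and Lemma 7(a). The absolute value of (10) is at most

$$2e^{10}\,\theta^{m_0}\,(6a\sqrt j\,\theta)^{m_1}\,a^{2m_2}\,s_{J_2}.$$

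*Step 4: summation.* There are at most $k^{m_0+m_1}$ choices of $J_0$ and $J_1$. By the assumption on $\rho$,

$$k\theta\le6a\sqrt j\,k\theta\le Ca^3kM^{3/2}/\sqrt n\le Ca^2\rho.$$

By (9), Lemma 7(b) applies with $z=1/(72\rho)$, and gives
$$\sum_{|J_2|=m_2}s_{J_2}\le(144\rho)^{m_2}e^{j/36}.$$
There are at most $(j+1)^2$ triples $(m_0,m_1,m_2)$. Hence

$$\Big|\int g\,d\mu_j\Big|\le2e^{10}(j+1)^2e^{j/36}(Ca^2\rho)^j\le(C_0a^2\rho)^j.\qquad\square$$
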